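\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}

\title{Sleeping Needs Coins: No Deterministic MIS Algorithm for\\ General Graphs Has $O(1)$ Node-averaged Awake Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sleeping model of distributed computing, a node pays only for the rounds in which it is awake. Chatterjee, Gmyr, and Pandurangan introduced the model and gave a randomized algorithm that finds a maximal independent set (MIS) while the average node is awake for $O(1)$ rounds in expectation.

We show that their result cannot be derandomized. Every deterministic algorithm that finds an MIS on all $n$-node graphs of maximum degree $\Delta$, connected or not, has \emph{node-averaged awake complexity $\Omega(\log\Delta)$} once $n$ is large enough in terms of $\Delta$. This holds with identifiers $1,\dots,n$, unbounded messages, and no limit on the total number of rounds. Moreover, a private-coin algorithm with constant expected average must toss coins at $\Omega(n)$ nodes of some graph. This matches the $O(n)$ expected tosses that the original algorithm needs. The same method shows that deterministic $(\Delta+1)$-coloring has node-averaged awake complexity $\Theta(\Delta)$, again for $n$ large in terms of $\Delta$.
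\end{abstract}

\section{Introduction}

Finding a maximal independent set is the standard test of how well a network can break symmetry. The randomized algorithms of Luby \cite{Luby} and of Alon, Babai, and Itai \cite{ABI} take $O(\log n)$ rounds, and Khoury and Schild \cite{KS} recently showed that $\Omega(\log n/\log\log n)$ rounds are necessary. Even the average finishing time of a node must grow with $n$ \cite{BGKO}.

\subsection{Energy, sleep, and randomness}

These bounds count every round, including those in which a node only waits. Chatterjee, Gmyr, and Pandurangan \cite{CGP} let nodes switch off, and charged them only for awake rounds, as a measure of energy. They proved that an MIS can then be found with $O(n)$ awake rounds in total, in expectation. Ghaffari and Portmann \cite{GP22} obtained the same total with high probability and within $O(\log n)$ rounds. Both algorithms use coins to choose who sleeps.

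\subsection{Model and Complexity Measures}

The network is a simple graph on $n$ nodes. As in \cite{CGP}, it need not be connected. A node starts with $n$, a unique ID, and numbered ports. Rounds are synchronous. At the start, and after each of its awake rounds, a node either halts with an output, or chooses a later round in which to wake and the messages it will then send. A message is delivered only if both ends of its edge are awake. Message size, local computation, and the total number of rounds are unrestricted, so our lower bounds also hold in \textsf{Congest}.

If node $v$ is awake in $a_v$ rounds, the \emph{node-averaged awake complexity} is $\frac1n\sum_v a_v$, maximized over graphs, IDs, and port numberings. For randomized algorithms we take the expectation before maximizing.

\subsection{A constant average without coins?}

The bound $O(1)$ cannot be lowered, so it is natural to ask what resources it needs.
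\begin{center}
\emph{Is there a deterministic MIS algorithm with $O(1)$ node-averaged awake complexity?}
\end{center}
The usual obstacle to determinism disappears when nodes can sleep. Without sleep, $3$-coloring a cycle deterministically takes $\Omega(\log^*n)$ rounds even on average \cite{Feu}. With sleep, all nodes can exchange IDs in round $1$, after which $v$ wakes in round $1+\mathrm{ID}(u)$ for each $u$ in its closed neighborhood. In its own round, $v$ announces its greedy decision. This computes an MIS or a $(\Delta+1)$-coloring in at most $\Delta+2$ awake rounds per node. So no family of graphs of bounded degree can give a negative answer.

\subsection{Our Contributions}

We show that the answer is nevertheless no (Theorem~\ref{thm:main}). We also determine, up to a constant factor, the number of private coin tosses needed for a constant average (Theorem~\ref{thm:coins}). For coloring, we show that the simple algorithm above is optimal up to a constant factor when $n$ is large (Theorem~\ref{thm:color}). Table~\ref{tab} summarizes the results.

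\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Upper bound & Our lower bound\\ \hline
Randomized MIS, average awake rounds & $O(1)$ \cite{CGP} & \\ \hline
Deterministic MIS, average awake rounds & $\Delta+2$ & $\Omega(\log\Delta)$\\ \hline
Private coin tosses for MIS with constant average & $O(n)$ expected \cite{CGP} & $\Omega(n)$\\ \hline
Deterministic $(\Delta+1)$-coloring, average awake rounds & $\Delta+2$ & $\Omega(\Delta)$\\ \hline
\end{tabular}
\caption{The lower bounds in $\Delta$ hold for all $n$ above a threshold that depends on $\Delta$.}\label{tab}
\end{table}

The threshold on $n$ comes from Ramsey's theorem and compactness. As a function of $n$ alone, our bound for MIS is therefore $\omega(1)$, with no explicit rate.

\subsection{Comparison with Related Work}

With randomization, MIS has worst-case awake complexity $O(\log\log n)$ \cite{DMP}, and this can be combined with a constant average \cite{GP23}. The same holds for coloring \cite{DFRZ}. Deterministically, both problems can be solved in $O(\log\Delta+\log^*n)$ awake rounds \cite{BM}, and with unbounded messages in $O(\sqrt{\log n}\,\log^*n)$ \cite{BFOR}. Theorem~\ref{thm:color} shows that the term depending on $n$ cannot be deleted from the first bound for coloring, even on average.

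The closest lower bounds are for other problems or other models. Global problems such as spanning tree construction need $\Omega(\log n)$ awake rounds \cite{AMP,BM}. Dufoulon, Pandurangan, and Robinson \cite{DPR} prove polynomial node-averaged bounds for problems such as \emph{maximum} independent set, using the bandwidth limit of \textsf{Congest}. In radio networks, where messages collide, MIS needs $\Omega(\log n)$ worst-case energy \cite{radio}. We know of no published super-constant lower bound on the node-averaged awake complexity of MIS or coloring in the present model.

We borrow several tools. The reduction to order-invariant algorithms is due to Naor and Stockmeyer \cite{NS}. Ordered high-girth covers in which most nodes look alike were used by G\"o\"os, Hirvonen, and Suomela \cite{GHS}. Our description of wake-up times rests on a lemma of Boja\'nczyk, Kiefer, and Lhote \cite{BKL}. The random map in Lemma~\ref{lem:rewire} is a finite form of the amenability of the automorphism group of $(\Q,<)$ \cite{Pestov}.

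\section{Challenges and High-level Overview}

The first difficulty is that few awake rounds do not imply locality. By waking at times derived from IDs, nodes can relay a message along an arbitrarily long monotone path at constant cost each. A nearly symmetric graph has a boundary, and the boundary can use such paths to break symmetry everywhere. Our adversary therefore builds the graph while the algorithm runs. It repeatedly takes many copies of the current graph and reconnects them in a way that no node can detect.

After an application of Ramsey's theorem, wake-ups are of two kinds. A \emph{common round} does not depend on IDs. It may use every edge, but it carries information only one hop. In a \emph{sweep}, a wake-up time is governed by one ID, its \emph{lead}. In a tree-like graph, two neighbors share a lead only if one of them learned it from the other. So each wake-up in a sweep is responsible for at most one edge. The adversary freezes these edges, and reconnects almost all others so that they join copies of the same node. If the average is at most $K$, only $O(K)$ edges per node are frozen. This already gives the bound for coloring.

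The second difficulty is specific to MIS. About $n/\Delta$ nodes can dominate the graph, and the algorithm can afford to use all their edges. So when a node has used a small fraction of its edges, the adversary redirects the remaining ones to a small set of nodes, which it gives up. This is possible only for neighbors that are asleep at about that time. We divide each sweep into $h$ nested levels of windows and shift the copies at every level. At each level, half of a node's neighbors then fall out of step with it unless they spend another wake-up (Lemma~\ref{lem:spread}). It suffices to take $h=O(K)$, and the degree is about $2^h$. This is the source of the logarithm.

\section{The Adversary}

Fix an integer $K\ge1$, and put
\begin{gather*}
k=10K,\qquad h=200K,\qquad E=5000K^2,\qquad s=50(h+2)E,\qquad b=(h+2)s,\\
D=4\cdot10^5K^2b,\qquad d=2^hD,\qquad \Delta=2d,\qquad \theta=d/(100K).
\end{gather*}
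Thus $\Delta=2^{O(K)}$ and $s<D\le\theta$.

There are $d$ \emph{directions}. Direction $i$ has a \emph{step} $a_i\in\{1,2\}^h$, and each step belongs to $D$ directions. Every node has ports $i^+$ and $i^-$ for each $i$. An $i$-edge joins port $i^+$ of its tail to port $i^-$ of its head. A \emph{bundle} is the set of $D$ ports with a given step and sign. A \emph{network} is a nonempty finite simple graph with distinct IDs and all ports wired in this way. It is \emph{bad} for an algorithm if the output is not an MIS, or if there are more than $K$ wake-ups per node on average.

\begin{proposition}\label{prop}
There is an $M=M(K)$ such that, for every deterministic algorithm (given any fixed value of $n$ as input) and every set $S$ of $M$ IDs, some network with IDs from $S$ is bad.
\end{proposition}

We assume that Proposition~\ref{prop} is false and reach a contradiction in Section~\ref{sec:count}.

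\subsection{Order-invariant algorithms}

The initial \emph{view} of a node is its ID. After an awake round, the view consists of the previous view and, for each port, either a blank or the previous view of the awake neighbor there. A node \emph{knows} the IDs in its view. By induction, its view determines its next action.

An \emph{order-invariant algorithm} has IDs in $\Q$. It gives each view $V$ either an output or a next wake-up time $t(V)$ in some linearly ordered set. Halting and outputs depend only on the order type of $V$. The comparison of $t(V)$ with $t(V')$ depends only on the order type of the pair $(V,V')$.

\begin{lemma}\label{lem:oi}
There is an order-invariant algorithm $\A$ for which no network is bad.
\end{lemma}
\begin{proof}
For each $M$, take an algorithm $\A_M$ and a set $S_M$ of $M$ IDs with no bad network. Declare views that never occur to be halting. Enumerate the countably many order types of pairs of views. A pair has finitely many possible outcomes: which views halt, with which outputs, and how their times compare. By Ramsey's theorem, for each $j$ some $S_M$ has a $j$-element subset on which each of the first $j$ types has at most one outcome. Pass to a subsequence on which the outcome of every type is eventually constant, and let these outcomes define $\A$.

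Any finitely many views, with their outputs and time comparisons, are realized in one of these subsets. Hence the comparisons form a total preorder, whose classes we take as the times. Likewise the run of $\A$ on a network, until it ends or exceeds an average of $K$ wake-ups, is order-isomorphic to a run of some $\A_M$.
\end{proof}

\begin{lemma}\label{lem:lead}
The times of $\A$ are partitioned into intervals, called \emph{epochs}, and the epoch of $t(V)$ depends only on the order type of $V$. An epoch is either a single time, called a \emph{common round}, or a \emph{sweep}. Every time in a sweep has an ID as its \emph{lead}. The lead of $t(V)$ occurs in $V$, at a rank determined by the order type of $V$. Within a sweep, times with different leads are ordered by their leads, either always increasingly or always decreasingly.
\end{lemma}
\begin{proof}
We use the Rational Domination Lemma \cite[Lemma 14]{BKL}. It states that if a linear order on $\Q^r$ depends only on the order type of the two tuples compared, then there is a coordinate $j$ such that increasing tuples that differ in coordinate $j$ are ordered by that coordinate, always increasingly or always decreasingly.

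For one order type of non-halting view, write $f(x)$ for the time as a function of the increasing tuple $x$ of its IDs. Break ties lexicographically, put the other tuples last in lexicographic order, and apply the lemma. We obtain a lead coordinate $j$ and a forward direction such that $f(x)\le f(y)$ whenever $y_j$ is further forward than $x_j$. If equality holds for one such pair, an increasing affine map stretches the pair to enclose any given leads, so $f$ is constant. Otherwise the inequality is always strict.

Now let $f,g$ be non-constant types with $f(x)\le g(y)$. Suppose their directions differ, or they agree and the lead of $x$ is further forward than that of $y$. An increasing affine map then moves the lead of $x$ arbitrarily far forward for $f$, and the lead of $y$ arbitrarily far backward for $g$. So all values of $f$ precede all values of $g$. Translations show in the same way that a constant type lies before or after all values of a non-constant one.

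Thus two non-constant types either have separated ranges, or have the same direction and interleave by their leads. Interleaving is an equivalence relation, and its classes give the sweeps. The constant types give the common rounds.
\end{proof}

From now on the IDs come from $\Z^h\times\Q$ in lexicographic order, which is isomorphic to $\Q$. The part in $\Z^h$ is the \emph{position} of the ID and of its node. A \emph{shift} is an increasing map on IDs that adds one fixed vector to all positions. Two objects are \emph{congruent} if a shift carries one to the other.

For $w\in\Z^\ell$, the times of a sweep whose lead has a position beginning with $w$ form a \emph{window of level $\ell$}. The sweep itself has level $0$. A window of level $h$ is a \emph{cell}.

\subsection{States and rewiring}

We run $\A$ up to a \emph{cut}, that is, through an initial segment of the times. Each node that has not halted then has one \emph{pending} wake-up. A node is \emph{active} in an interval of times if, when the interval begins, its pending wake-up lies in the interval. All other nodes sleep through the interval.

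\begin{definition}
A \emph{state} consists of a network run up to a cut, a set of $R$ common rounds, and a partition of the edges into \emph{frozen} and \emph{live} ones. The components of the frozen subgraph are \emph{blocks}. We require:
\begin{itemize}
\item[(S1)] The ends of a live edge have been awake in the same common rounds, all among these $R$.
\item[(S2)] The ends of a live edge have never woken with the same lead in the same sweep.
\item[(S3)] Contracting the blocks leaves a multigraph of live edges with girth greater than $2R+1$.
\end{itemize}
\end{definition}

So live edges have carried messages only in the $R$ common rounds. The \emph{record} of a live edge, and of each of its ports, consists of its direction, the position of its tail, and the pairs of views exchanged on it. A live port \emph{imports} an ID $z$ if it receives $z$ in the first round in which $z$ appears on its edge.

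\begin{lemma}\label{lem:tree}
(a) An ID known to both ends of a live edge occurs in its record.
(b) If a port of block $B$ imports $z$ in round $c$, then no node of $B$ has ID $z$, and no other live port of $B$ receives $z$ in or before round $c$.
\end{lemma}
\begin{proof}
An ID travels from its owner along walks with at most $R$ live edges. Suppose two such walks avoid a live edge $e$ and reach the blocks at its two ends. With $e$ they give a cycle that violates (S3). If (a) fails, the walks to the two ends are such a pair. If (b) fails, take the walk to the sender, together with either the empty walk or the walk entering $B$ by the other port.
\end{proof}

Hence each ID known in a block belongs to one of its nodes or is imported by exactly one of its ports, and not both.

A wake-up in a sweep \emph{points} at the port through which the node first heard the lead, if there is a unique such port. A port is \emph{pointed} if a past wake-up points at it, and an edge is pointed if one of its ports is. A tail port and a head port form a \emph{safe pair} if their records are equal and no ID of the record was a lead for both nodes in the same sweep. Every ID of a record is imported by one of the two ports. So, by Lemma~\ref{lem:tree}(b),
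\begin{equation}\label{eq:point}
\text{if an ID of the record is a lead for both nodes, one of the two wake-ups points at its port.}
\end{equation}

\begin{lemma}[Gluing]\label{lem:glue}
Take finitely many copies of a state, and apply to each a shift that moves no past or pending wake-up across the cut. Match all live ports into safe pairs, and choose a set $F$ of the resulting edges. Then some cover of this multigraph becomes a state after an arbitrarily small perturbation of the rational parts of the IDs. Its frozen edges are those lying over old frozen edges and over $F$. Each copy of an old block has a history congruent to its original, and the girth in (S3) exceeds $2R+3$.
\end{lemma}
\begin{proof}
Every finite multigraph has finite covers of arbitrarily large girth, with equally many sheets over all components. Take such a cover of the contraction by the old blocks, and expand the blocks again. The result is simple. Repeat with the larger blocks obtained by freezing the edges over $F$. Covering does not decrease girth, so both contractions now have girth above $2R+3$. In the rest of the proof, ``block'' and ``live'' refer to the old partition.

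For an ID $z$ known in a block $B$, define its \emph{source}. This is the node of $B$ with ID $z$, if there is one. Otherwise it is the source of $z$ in the block across the port that imports $z$. That block knew $z$ before the round of import, because the records are equal. So the definition ends at a node with ID $z$, after at most $R$ live edges, each with $z$ in its record. The ends of a live edge agree on the source of every ID in its record, since one of them imports it.

Perturb the IDs of the nodes so that they are distinct. In the history of each block, replace each ID by the new ID of its source. On the IDs known in one block, this is a shift. The new histories therefore agree across frozen edges. By the previous paragraph, they also agree across live edges in common rounds.

Suppose the ends of a live edge $e$ woke with the same new lead in one sweep. By the girth bound, one of the two paths to its source uses $e$. The old ID is then in the record of $e$, contrary to safety. So (S2) holds, and no live edge has two awake ends during a sweep. The histories are consistent on all edges, and by induction on time they form the run of $\A$.
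\end{proof}

To \emph{freeze} edges means to apply Lemma~\ref{lem:glue} with one copy and the existing matching. Every application replaces each node by the same number of \emph{clones}. A set of nodes is always identified with the set of its clones. The \emph{mass} of a collection of nodes, ports, edges, or wake-ups is its size divided by the number of nodes. Cloning preserves mass.

A \emph{plan} for a set $X$ of live edges is made in finitely many identical copies of the state. It gives each port of $X$ a \emph{tag}, consisting of its record and possibly some further views. It then matches tail ports with head ports so that matched tags are congruent. Unless we say otherwise, the tag is just the record.

\begin{lemma}[Rewiring]\label{lem:rewire}
Suppose the cut is between epochs, or it is between cells and the congruences of the plan preserve positions. Suppose also that
\begin{itemize}
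\item[(i)] no port of $X$ is pointed; or
\item[(ii)] a cell has just ended, no port of $X$ was pointed before it, and either all tails or all heads of $X$ slept through it.
\end{itemize}
Then for every $\varepsilon>0$ there is a gluing that keeps the edges outside $X$, and in which all new edges, apart from exceptions of mass at most $\varepsilon$, join copies of ports matched by the plan whose shifted tags are equal.
\end{lemma}
\begin{proof}
We first show that for all $m$ and $\eta>0$ there is a random increasing map $\iota:[m]\to\Q$ such that $\iota(A)$ and $\iota(B)$ are within $\eta$ in total variation whenever $|A|=|B|$. For large $T$, consider a zero-sum game. The first player picks an increasing $\iota:[m]\to[T]$. The second picks, for each such pair $(A,B)$, a $0/1$ function $g_{A,B}$ on the $|A|$-subsets of $[T]$, and receives
\[
\sum_{A,B}\bigl(g_{A,B}(\iota A)-g_{A,B}(\iota B)\bigr).
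\]
Against any mixed strategy of the second player, Ramsey's theorem gives an $m$-set on which every averaged function varies by at most $4^{-m}\eta/2$. By the minimax theorem, some distribution of $\iota$ makes the distances sum to at most $\eta/2$. Rounding makes it uniform on a finite multiset.

Let $z_1<\dots<z_m$ be the IDs in the state and the tags. Between epochs, let $x$ range over a large box in $\Z^h$; between cells, let $x=0$. For each $(\iota,x)$, take a copy of the plan in which $x$ is added to all positions and the rational part of $z_j$ becomes $\iota(j)$. Two congruent tags now have almost the same distribution. So all but an arbitrarily small fraction of their copies can be matched with equal tags.

Each record occurs at equally many tail and head ports of $X$, because these ports were matched before. This remains true of the unmatched ports, which we match by their records. All pairs are safe by \eqref{eq:point}. In case (ii), note that a common lead cannot lie in the last cell, through which one of the two nodes slept.
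\end{proof}

\subsection{The procedure}

\paragraph{Marks.} The adversary marks some nodes \emph{lost}, and some of those \emph{heavy}. Marks are permanent and pass to clones. A node that is not lost is \emph{good}. An edge and its ports are \emph{clean} if the edge is live and has no heavy end. A node becomes lost as soon as it has woken more than $k$ times or has more than $s$ unclean ports. A node is \emph{exhausted} once it has woken $200Kd$ times.

To \emph{discard} an edge is to freeze it and make both ends lost. The exceptional edges of every rewiring are discarded. We choose all $\varepsilon$ so small, and all $L$ below so large, that the edges discarded for reasons other than exhaustion have total mass at most $0.01$.

\paragraph{Absorbers.} We use the following step twice. We are given a set $Y$ of good nodes, a number $r$, and a set of indices, and each node of $Y$ is \emph{available} for all but at most $s$ indices. If $|Y|\le2r$, make all of $Y$ lost and change no edges. Otherwise pick $2r$ nodes of $Y$ as \emph{absorbers} and make them lost. An index is \emph{served} if at least $r$ absorbers are available for it. By counting, at most $2s$ indices are unserved.

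\paragraph{Families.} The nodes are divided into \emph{families}, and we maintain the following invariant.
\begin{itemize}
\item[(F)] Every live $i$-edge lies within a family, and the position of its head is that of its tail plus $a_i$. The live $i$-edges of one family have congruent records.
\end{itemize}

\paragraph{Main loop.} Start with one node at each position $x\in[L]^h$, and an $i$-edge from $x$ to $x+a_i$ modulo $L$ for each $i$. Put the cut before all times. Take a cover as in Lemma~\ref{lem:glue}, discarding the edges that wrap around. All nodes form one family. Then repeat the following.
\begin{enumerate}
\item Discard the live edges at exhausted nodes, and call \textsc{Reset}.
\item If all nodes with a live edge have halted, run $\A$ to the end and stop. Otherwise run $\A$ up to the earliest epoch in which such a node has a pending wake-up.
\item If this epoch is a common round, run it and add it to the $R$ rounds. If it is a sweep, call \textsc{Window} on it.
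\end{enumerate}

\paragraph{\textsc{Reset}.} This rewires all live edges, by a plan made in a single copy.
\begin{itemize}
\item[(R1)] Whenever a node has both $i^+$ and $i^-$ live, match them to each other as a \emph{loop}. In each family and direction, match the remaining live tail and head ports arbitrarily; their numbers are equal by (F). Call these pairs \emph{spare} edges.
\item[(R2)] Make every node with at least $\theta$ frozen ports heavy. For each family and each step $a$ in turn, choose absorbers, with $Y$ the good nodes of the family and $r$ the number of its heavy nodes. The indices are the directions of step $a$, and a node is available if it has a loop in that direction. In each direction there are at most $r$ spare edges at heavy nodes. If the direction is served, subdivide each with a different available absorber, cancelling its loop. If it is unserved, make their ends lost.
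\item[(R3)] Make every node with at least $\theta$ frozen or spare ports heavy. Rewire, freezing the spare edges. The clones of each node form a new family.
\end{itemize}

Loops have special tags. Let the node have view $V$, and records $\rho^-$ and $\rho^+$ at $i^-$ and $i^+$. By (F), a shift $\sigma$ carries $\rho^-$ to $\rho^+$. Extend $\sigma$ to a bijective shift that sends the other IDs of $V$ outside $V$. Then $V$ and $\sigma V$ share only the IDs of $\rho^+$. The tags are $(\rho^+,V,\sigma V)$ at $i^+$ and $(\rho^-,\sigma^{-1}V,V)$ at $i^-$.

\paragraph{\textsc{Window}.} This procedure maintains sets of nodes called \emph{pools}. The pools of level $0$ are the families. On a cell, it calls \textsc{Cell}. On a window of level $\ell<h$ it does the following.
\begin{itemize}
\item[(W1)] Glue $L$ copies of the state, translated by $1,\dots,L$ in coordinate $\ell+1$, each with its existing matching. Call a value $x$ \emph{full} if every old node has a clone whose coordinate $\ell+1$ is $x$. Discard the live edges at nodes whose value is not full.
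\item[(W2)] For each pool $Q$ of level $\ell$ and each full $x$, the clones of $Q$ with value $x$ form a pool of level $\ell+1$. It exists until this call returns.
\item[(W3)] Call \textsc{Window} on the subwindows of level $\ell+1$, in time order, for the finitely many values of coordinate $\ell+1$ that occur.
\end{itemize}
A pool of level $\ell$ is determined by its family and the first $\ell$ coordinates of its positions. When created, it contains equally many clones of each node of its parent pool. Every node with a live edge lies in a pool of each current level.

\paragraph{\textsc{Cell}.} Here ``active'' means active in the cell. Put $\Lambda=4de^{-81K}+2^{h+2}b+1$.
\begin{itemize}
\item[(C1)] If the nodes of a level-$h$ pool have more than $b$ unclean ports on average, make them all lost. Rewire the clean edges so that every node has at most $\Lambda$ clean edges to good active nodes (Lemma~\ref{lem:spread}).
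\item[(C2)] Run $\A$ through the cell (Lemma~\ref{lem:run}).
\item[(C3)] Let $H$ be the set of non-heavy nodes with at least $\theta$ frozen or pointed edges to good nodes. Make $H$ heavy. Make lost every active node joined to $H$ by an edge that was clean after (C1). Freeze all pointed edges except those between $H$ and good nodes.
\item[(C4)] Take each level-$h$ pool and each bundle in turn. Let $Y$ be the good inactive nodes of the pool, and $X$ the live edges at their ports in the bundle. The other ends of $X$ lie in one pool; let $r$ be the number of nodes of $H$ there. Choose absorbers, where the indices are the ports of the bundle and a node is available if that port is clean. At a served port, plan a permutation of the ends in $Y$ that sends the edges from $H$ to absorbers. At an unserved port, keep the edges and make the ends of those from $H$ lost. Rewire $X$.
\item[(C5)] Freeze the remaining pointed edges.
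\end{itemize}

\section{Analysis}

\subsection{Correctness}

\begin{lemma}[Spreading Lemma]\label{lem:spread}
If (F) holds and no live port is pointed, then step (C1) can be carried out, preserving (F).
\end{lemma}
\begin{proof}
Let $W_0\supset\dots\supset W_h$ be the windows containing the cell. Fix a node $v$ at position $x$, and a sign. For $a\in\{1,2\}^\ell$, let $Q_a$ be the level-$\ell$ pool in the family of $v$ with prefix $(x_1,\dots,x_\ell)\pm a$. Let $f_a(j)$ be the fraction of $Q_a$ that is active in $W_\ell$ and has woken at most $j$ times before $W_\ell$. Set it to $0$ if the pool does not exist. We claim that
\[
f_{a1}(j)+f_{a2}(j)\le f_a(j)+f_a(j-1).
\]
Consider $y\in Q_a$ at the start of $W_\ell$. Its clones count on the left only if $y$ counts in $f_a(j)$. Its clones in $Q_{a1}$ and in $Q_{a2}$ come from different translates. So just after (W1), their pending wake-up lies in $W_{\ell+1}$ in at most one of the two pools. Elsewhere they can be active in $W_{\ell+1}$ only by waking once more before it. This requires that $y$ count in $f_a(j-1)$, which proves the claim.

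Since $f_a(-1)=0$, induction on $\ell$ and Hoeffding's inequality give
\[
2^{-h}\sum_{a\in\{1,2\}^h}f_a(k)\le\Pr[\mathrm{Bin}(h,\tfrac12)\le k]\le e^{-81K}.
\]

Group the clean edges into classes by their direction and the level-$h$ pool of their tail. By (F), the records in a class are congruent by position-preserving shifts. Let every clean port choose a uniformly random opposite port of its class. A given tail chooses a given head with the same probability as the reverse.

The ports of one bundle of $v$ choose from one pool $Q_a$. If this pool contains a good node, it has at most $b$ unclean ports on average. Then, for all but at most $2b$ ports of the bundle, at least half of $Q_a$ has the opposite port clean. Each such port chooses a good active node with probability at most $2f_a(k)$. Summing over the $2^{h+1}$ bundles, the expected number of good active nodes chosen by $v$ is at most $\Lambda-1$.

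We can couple the choices of $v$ so that this number never exceeds $\Lambda$, by systematic sampling. Lay intervals end to end, one per port, whose lengths are these probabilities. A port chooses a good active node exactly when its interval meets a uniformly translated copy of $\Z$.

All probabilities are rational. Take enough copies of the state that the copies of each node realize its distribution exactly. Equally many copies of a tail port choose a given head port as the reverse, so the choices form a plan. Apply Lemma~\ref{lem:rewire}(i).
\end{proof}

\begin{lemma}\label{lem:run}
A state can be advanced through a cell with finitely many freezings. Each edge frozen is either discarded at an exhausted node, or joins two active nodes and is pointed at by a wake-up in the cell.
\end{lemma}
\begin{proof}
Process an interval $J$ of leads recursively, starting with the whole cell. First discard the live edges at exhausted nodes. Then freeze every live edge whose ends have pending wake-ups in $J$ with the same lead. By Lemma~\ref{lem:tree}, one of those wake-ups points at the edge.

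If no live edge now has both ends active in $J$, run $\A$ through $J$. This preserves (S1)--(S3). Otherwise cut $J$ at irrational points into finitely many intervals, each containing at most one current ID, and process them in time order. Later perturbations are taken so small that no ID crosses a cutting point.

Suppose a live edge has both ends active in one of these subintervals. When $J$ was cut, both ends were active in $J$, with leads in different subintervals. So one end has woken since. By induction, at recursion depth $j$ the ends of such an edge have woken at least $j$ times in total. Edges at exhausted nodes are discarded, so the depth is at most $400Kd$. The recursion branches finitely and therefore ends.
\end{proof}

\begin{lemma}\label{lem:ends}
The procedure maintains a state satisfying (F), and it terminates.
\end{lemma}
\begin{proof}
Outside (C2)--(C5), no live port is pointed. So Lemma~\ref{lem:rewire}(i) applies in (R3) and (C1), and Lemma~\ref{lem:rewire}(ii) applies in (C4). The translations in (W1) preserve the windows of level $\ell$, and hence the cut. Freezing, translating, and rewiring within a pair of pools all preserve (F). Each state has a finite run, since its network is not bad.

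After a reset, each live $i$-edge of a family comes from the same loop. Its two tags were equal, so its record and the views of its ends were together congruent to $(\rho^+,V,\sigma V)$. The perturbation in Lemma~\ref{lem:glue} preserves this, because the only shared IDs are in the record and have the same source at both ends. Thus (F) holds. The two ends have views of the same order type, so both or neither wake in a common round in step 3. After that round the records are again congruent. The girth bound $2R+3$ gives (S3) with $R+1$ in place of $R$.

Each call of \textsc{Window} is finite. For the main loop, consider the unhalted nodes with a live edge at the start of step 2. For $0\le c<200Kd$, let $n_c$ be the number of distinct epochs containing a pending wake-up of such a node that has woken exactly $c$ times. Cloning does not change $n_c$. Let $c$ be the least count among these nodes pending in the chosen epoch. All of them then wake, and have count above $c$. So $n_c$ decreases and $n_0,\dots,n_{c-1}$ do not increase. The finite vector $(n_0,n_1,\dots)$ cannot decrease lexicographically forever.
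\end{proof}

\subsection{Counting the dominated nodes}\label{sec:count}

The \emph{exposure} of a node is its number of frozen edges to good nodes.

\begin{lemma}\label{lem:exposure}
Outside the calls of \textsc{Reset} and \textsc{Cell}, the following hold.
\begin{itemize}
\item[(a)] A heavy node has at least $\theta$ frozen ports, and all its live edges lead to lost nodes.
\item[(b)] Non-heavy nodes have exposure less than $\theta$. All nodes have exposure at most $4\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
Discarding never increases exposure, so we need only check the two procedures.

In \textsc{Reset}, the spare edges at nodes that are heavy in (R2) end up leading to lost nodes. Any other node has fewer than $\theta$ frozen ports, and hence fewer than $\theta$ spare ports from (R1). It is an absorber for at most one step, which adds at most $2D$ spare ports. Its exposure is thus at most $2\theta+2D\le4\theta$, and less than $\theta$ unless (R3) makes it heavy. Afterwards, the live edges of a heavy node lead to clones of the same node.

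In \textsc{Cell}, the edges of previously heavy nodes are not rewired, so these nodes gain no exposure. Now let $v\in H$. Its exposure before the cell was less than $\theta$. After (C3), its edges frozen during the cell lead to lost nodes, and its live edges to good nodes lead to inactive ones. After (C4), all its live edges lead to lost nodes. So its exposure ends below $\theta$.

After (C3), every pointed live port belongs to $H$, because an inactive node has none. Hence each of the edges that put $v$ in $H$ is either frozen by then or pointed at $v$'s own port. That port is frozen by the end of (C5), which proves (a). Finally, a non-heavy node outside $H$ has exposure less than $\theta$ after (C3). Any of its edges frozen in (C5) leads to $H$, which is lost.
\end{proof}

The final network is not bad, so its wake-ups have mass at most $K$. Every earlier history is congruent to an initial part of the histories of its final clones.

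\begin{lemma}\label{lem:frozen}
The frozen edges have mass at most $4K$. The heavy nodes have mass at most $800K^2/d$.
\end{lemma}
\begin{proof}
Exhausted nodes have mass at most $1/(200d)$, so all discarded edges together have mass at most $0.02$. A wake-up points at no more than one port, so the other edges frozen in cells have mass at most $K$.

If $i^\pm$ becomes spare in (R1), then port $i^\mp$ of the same node was frozen in one of these two ways. Indeed, whenever a spare port is frozen, both ports of its direction end up frozen. So the spare edges of all steps (R1) have mass at most $K+0.02$, and subdividing at most doubles this. The total is at most $3(K+0.02)\le4K$. By Lemma~\ref{lem:exposure}(a), the heavy nodes have mass at most $8K/\theta$.
\end{proof}

\begin{lemma}\label{lem:lost}
The lost nodes have mass at most $0.18$.
\end{lemma}
\begin{proof}
Nodes with more than $k$ wake-ups have mass at most $0.1$. Ends of discarded edges have mass at most $0.04$.

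Next consider the events in which a clean port becomes unclean. Each frozen port causes at most one. A node causes at most $4d$ on becoming heavy, and at most $2d$ more in (C4). So these events have mass at most $8K+4800K^2\le E$. The nodes that ever have more than $s$ unclean ports therefore have mass at most $E/s$.

Call a pool \emph{worn} if more than $s$ such events per member occur in it while it exists. The discards of the reset that creates a family count towards that family. A node lies in at most $h+1$ pools at a time, so the worn pools have total mass at most $(h+1)E/s$. Apart from those discards, the members of a family start with the same number of unclean ports, and all are lost if this number exceeds $s$. Every other pool starts with the average of its parent. So a level-$h$ pool whose average exceeds $b=(h+2)s$ is already lost or is contained in a worn pool. This paragraph and the previous one account for mass at most $(h+2)E/s=0.02$.

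We charge the remaining lost nodes to heavy nodes. A heavy node is charged for itself, for at most $\Lambda$ nodes in (C3), for $2s+2$ nodes per bundle in (C4), and for $2s+2$ nodes per step in (R2). It belongs to $H$ in at most one cell. It is charged in at most one reset, because afterwards its family has no good nodes. The total charge is at most
\[
1+\Lambda+3\cdot2^h(2s+2)\le4de^{-81K}+5b\,2^h.
\]
Multiplying by $800K^2/d$ gives $3200K^2e^{-81K}+4000K^2b/D\le0.02$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
In the final network, the ends of a live edge are clones of one halted node. They have the same output, so neither is in the MIS. Every MIS node therefore has all $2d$ ports frozen. By Lemma~\ref{lem:frozen}, the MIS has mass at most $4K/d$.

A good node has a live edge, so it is outside the MIS and must have a frozen edge to an MIS node. By Lemma~\ref{lem:exposure}(b), the good nodes have mass at most $(4K/d)\cdot4\theta=0.16$. By Lemma~\ref{lem:lost}, they have mass at least $0.82$. This is a contradiction.
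\end{proof}

\begin{theorem}\label{thm:main}
For every $\Delta$ there is an $n_0$ such that the following holds for all $n\ge n_0$. Every deterministic algorithm that computes an MIS on all graphs of maximum degree at most $\Delta$ with IDs $1,\dots,n$, connected or not, has node-averaged awake complexity $\Omega(\log\Delta)$. In particular, on general graphs the deterministic node-averaged awake complexity of MIS tends to infinity with $n$.
\end{theorem}
\begin{proof}
For large $\Delta$, choose $K=\Omega(\log\Delta)$ so that the networks of Proposition~\ref{prop} have degree at most $\Delta$. Let $n\ge2M(K)$. While at least $M$ of the IDs are unused, build a bad network on unused IDs. Make the remaining IDs isolated nodes. The algorithm runs independently on the parts of this graph, and its output is correct. So each bad network has an average above $K$, and the overall average is at least $K(n-M)/n\ge K/2$.
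\end{proof}

\subsection{Coin tosses and coloring}

\begin{theorem}\label{thm:coins}
For every integer $K\ge1$ there is a $c>0$ such that the following holds for all large $n$. Suppose a private-coin algorithm, on every graph with IDs $1,\dots,n$, outputs an MIS with positive probability and has expected node-averaged awake complexity at most $K$. Then on some such graph, at least $cn$ nodes toss a coin in every execution.
\end{theorem}
\begin{proof}
Make the algorithm deterministic by letting a node halt with an error instead of tossing its first coin. Build a graph from bad networks for this algorithm as above, with parameter $2K$ and $M=M(2K)$. If no toss is reached on one of these networks, the original algorithm is deterministic there. It must then be correct there, so its average there exceeds $2K$. Such networks contain fewer than $n/2$ nodes in total. There are at least $(n/2-M)/M$ other networks, and on each of them every execution reaches a toss.
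\end{proof}

This is tight. In Algorithm 1 of \cite{CGP}, a node reads at most one random bit in each recursive call that it joins. The calls at depth $i$ contain at most $(3/4)^in$ nodes in expectation \cite[Lemma 7]{CGP}. If bits are drawn only when read, the algorithm makes at most $4n$ tosses in expectation.

\begin{theorem}\label{thm:color}
For all $\Delta$ and $q\ge\Delta+1$, and all $n\ge n_0(\Delta,q)$, deterministic proper $q$-coloring of graphs of maximum degree at most $\Delta$ with IDs $1,\dots,n$, connected or not, has node-averaged awake complexity $\Theta(\Delta)$. The implied constants do not depend on $q$.
\end{theorem}
\begin{proof}
The upper bound $\Delta+2$ was given in the introduction. For the lower bound, redefine ``bad'' with a proper $q$-coloring in place of an MIS. Lemma~\ref{lem:oi} needs only that the set of outputs be finite.

Run the adversary with $h=0$ and $d=D=3K$, so that each sweep is a single cell. Mark no nodes, and omit (R2), (C1), and (C4). Then (C3) simply freezes all pointed edges. Lemmas~\ref{lem:run} and~\ref{lem:ends} still apply. No spare edge is subdivided, so the count in Lemma~\ref{lem:frozen} bounds the mass of frozen edges by $2(K+0.02)$. All edges together have mass $3K$, so a live edge survives. Its ends output the same color, which is a contradiction.

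This proves Proposition~\ref{prop} for coloring, with degree $6K$. We conclude as in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

A constant node-averaged awake complexity for MIS on general graphs requires randomness, and with private coins it requires a linear number of tosses. Three questions remain. The first is to locate the deterministic complexity of MIS, for large $n$, between $\log\Delta$ and $\Delta$. The second is to find an explicit rate of growth in $n$. The third concerns connectivity. A bad network has a bad component, so Proposition~\ref{prop} also gives connected hard instances when nodes know only a loose upper bound on $n$. Our proof does not cover algorithms that are promised both a connected graph and a polynomially accurate estimate of its size.

\end{document}
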